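# Learning With Data-Drawn Centers: The Price of Dropping the Ridge

Claude

*Autonomous unpublished manuscript*

***Abstract*—Learning with selected features (LSF) fits $n$ kernel translates to $m$ samples by unpenalized least squares and clips the fit. Its most practical form draws the centers uniformly from the inputs. We determine the worst-case rate of this algorithm over all input distributions on the unit ball of $\mathbb R^d$, $d\ge2$, for bounded outputs and Hölder smoothness $r$. Among continuous kernels with nonsingular interpolation matrices, the best rate is the minimax rate $m^{-2r/(2r+d)}$ if $r<d/2$, and only $m^{-1/2}$ if $r>d/2$. At $r=d/2$ it is $m^{-1/2}$ up to a logarithmic factor. The Gaussian kernel is suboptimal for every $r$: with the best possible tuning of its width and of $n$, its rate is $m^{-2r/(4r+d)}$ up to logarithmic factors. Even with a ridge penalty, $n$ uniformly drawn Gaussian centers leave a worst-case error of at least $n^{-2r/(2r+d)}$ up to logarithmic factors, so the minimax rate requires nearly as many centers as samples. The new lower bounds use finitely supported input distributions that depend on $m$ or $n$.**

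***Index Terms*—Distribution-free learning, Gaussian kernel, Nyström regularization, selected features, subsampling.**

## I. Introduction

Subsampling is a standard way to make kernel methods affordable. Let $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ be a sample, $K$ a kernel, and $V_n$ the span of $n$ translates $K_\theta=K(\theta,\cdot)$ whose centers are drawn uniformly from the inputs. Nyström regularization [18], [22] computes

$$\arg\min_{u\in V_n}\Big\{\frac1m\sum_{i=1}^m(u(x_i)-y_i)^2+\lambda\|u\|_K^2\Big\},\tag{1}$$

where $\|\cdot\|_K$ is the norm of the reproducing kernel Hilbert space $\mathcal H_K$. Both $n$ and $\lambda$ limit the complexity of the fit, so one of them may be redundant.

Lin, Fang, and Chang [14] proposed to set $\lambda=0$ and called the method learning with selected features (LSF). They state almost minimax rates for smooth radial kernels, provided that the centers contain a uniqueness set for a space of polynomials. Centers drawn from a density meet this condition. Centers drawn from the data need not, since the inputs may lie on a lower dimensional set. Yet data-drawn centers performed best in their largest experiment, and they recommend them for high-dimensional tasks. They leave the theory for such inputs open.

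This article determines what LSF with data-drawn centers achieves when nothing is assumed about the input distribution. The table lists the rates for $d\ge2$ and regression functions of Hölder smoothness $r$.

| Kernel | Smoothness | Worst-case squared error |
|---|---|---|
| Best admissible kernel | $r<d/2$ | $m^{-2r/(2r+d)}$ (minimax) |
| Best admissible kernel | $r=d/2$ | $m^{-1/2}$, up to a logarithm |
| Best admissible kernel | $r>d/2$ | $m^{-1/2}$ |
| Gaussian, best width | all $r>0$ | $m^{-2r/(4r+d)}$, up to logarithms |

Admissible means continuous with nonsingular interpolation matrices. There are three contributions.

1) We locate the smoothness at which dropping the ridge starts to cost accuracy. Below $d/2$, an inverse multiquadric attains the minimax rate with about $m^{d/(2r+d)}$ centers. Above $d/2$, no admissible kernel attains it.
2) We find the exact exponent for the Gaussian kernel. The lower bound holds for all widths and all numbers of centers simultaneously, so cross-validation cannot avoid it.
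3) We show that the Gaussian obstruction also affects (1). For a given $n$, and up to logarithms, its worst-case error is no better than the minimax error for a sample of size $n$, however the width and $\lambda$ are chosen.

Section II describes the algorithm and gives an oracle inequality. Section III states the rates. Section IV discusses earlier work and the scope of the results, and Section V concludes. The proofs are in the appendices.

## II. Learning With Data-Drawn Centers

Let $\mathcal X$ be the closed unit ball of $\mathbb R^d$. The sample is drawn independently from a distribution $\rho$ on $\mathcal X\times[-M,M]$, with marginal $\rho_X$ and regression function $f_\rho$. Write $\|\cdot\|_\rho$ for the norm of $L^2(\rho_X)$, write $\pi_M$ for clipping to $[-M,M]$, and put

$$\operatorname{err}(u):=\|\pi_Mu-f_\rho\|_\rho^2 .$$

*Definition 1:* A continuous function $K:\mathcal X\times\mathcal X\to\mathbb R$ is *admissible* if $(K(\theta_i,\theta_j))_{i,j}$ is nonsingular for every finite set of distinct points. It is *radial* if it depends only on $\|x-x'\|$.

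Every continuous strictly positive definite kernel is admissible, and so is the multiquadric [21].

**Algorithm 1: LSF with data-drawn centers**

*Input:* the sample $\mathbf z$, an admissible kernel $K$, and $1\le n\le m$.

*Step 1:* Set $V_n=\operatorname{span}\{K_{x_1},\dots,K_{x_n}\}$.

*Step 2:* Compute $f_{\mathbf z,n,K}=\arg\min_{u\in V_n}\sum_{i=1}^m(u(x_i)-y_i)^2$.

*Output:* $\pi_Mf_{\mathbf z,n,K}$.

The sample is in random order, so Step 1 is uniform subsampling without replacement. A nonzero element of $V_n$ cannot vanish at all the centers. Hence the minimizer is unique, and $\dim V_n$ is the number of distinct centers. For the Gaussian kernel $\exp(-\delta\|x-x'\|^2)$ we write $V_{n,\delta}$ and $f_{\mathbf z,n,\delta}$.

The following inequality needs no condition on the position of the centers.

*Theorem 1:* Let $K$ be admissible and positive definite, with $K(x,x)\le1$. For every $\rho$ and every $g\in\mathcal H_K$,

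$$E\operatorname{err}(f_{\mathbf z,n,K})\le2\|g-f_\rho\|_\rho^2+\frac{2\|g\|_K^2}{n}+\frac{12M^2n}{m}.\tag{2}$$

The sum of the first two terms also bounds $E\inf_{u\in V_n}\|u-f_\rho\|_\rho^2$.

## III. Theoretical Behaviors

Write $r=r_0+v$ with $r_0$ a nonnegative integer and $0<v\le1$. Let $\mathcal F$ consist of the functions on $\mathcal X$ that are bounded by $M$ and whose partial derivatives of order $r_0$ are $v$-Hölder with constant $c_0>0$. Let $\mathcal M$ be the set of all $\rho$ whose regression function has a version in $\mathcal F$. The marginal $\rho_X$ is arbitrary.

Positive constants $c,C$, and the meaning of "sufficiently large," depend only on $r,d,c_0,M$ and on a fixed kernel exponent when there is one. The benchmark is the minimax bound [6], [9], [20]: every estimator $\hat f$ satisfies

$$\sup_{\rho\in\mathcal M}E\|\hat f-f_\rho\|_\rho^2\ge c\,m^{-2r/(2r+d)}.\tag{3}$$

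We begin with upper bounds. The Matérn kernel of order $\tau>d/2$ is the kernel with spectral density proportional to $(1+\|\omega\|^2)^{-\tau}$, normalized by $K(x,x)=1$.

*Theorem 2:* Let $d\ge1$ and $m\ge3$. The quantity $\sup_{\rho\in\mathcal M}E\operatorname{err}(f_{\mathbf z,n,K})$ is at most

(a) $Cm^{-2r/(2r+d)}$, if $r<d/2$, $K=(1+\delta\|x-x'\|^2)^{-\beta}$ with $0<\beta<d/2-r$, $n=\lceil m^{d/(2r+d)}\rceil$, and $\delta=n^{2/d}$;

(b) $Cm^{-1/2}$, if $r>d/2$, $K$ is Matérn with $d/2<\tau<r$, and $n=\lceil\sqrt m\rceil$;

(c) $Cm^{-1/2}\log m$, if $r=d/2$, $K$ is Matérn with $\tau=d/2+1/\log m$, and $n=\lceil\sqrt m\log m\rceil$;

(d) $Cm^{-2r/(4r+d)}$, if $K$ is Gaussian with $\delta=m^{2/(4r+d)}$ and $n=\lceil m^{(2r+d)/(4r+d)}\rceil$.

The next theorem shows that no admissible kernel improves on (b).

*Theorem 3:* Let $d\ge2$ and let $m$ be sufficiently large. For every admissible $K$ there is a $\rho\in\mathcal M$, with an affine regression function, such that with probability at least $3/4$,

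$$\min_{1\le n\le m}\operatorname{err}(f_{\mathbf z,n,K})\ge c\,m^{-1/2}.\tag{4}$$

A single $\rho$ serves for all admissible radial kernels. For that $\rho$, the minimum may also range over any fixed list of at most $e^{c\sqrt m}$ such kernels.

Combining (3) with Theorems 2 and 3 gives the best rate of the algorithm.

*Corollary 1:* Let $d\ge2$. Let $\mathcal R_m$ be the infimum of $\sup_{\rho\in\mathcal M}E\operatorname{err}(f_{\mathbf z,n,K})$ over all admissible $K$ and all rules that choose $n$ from the sample. Then, as $m\to\infty$,

$$\mathcal R_m\asymp m^{-\min\{2r/(2r+d),\,1/2\}}\qquad(r\ne d/2).$$

For $r=d/2$, we have $cm^{-1/2}\le\mathcal R_m\le Cm^{-1/2}\log m$.

The reason for (4) is a conflict between two roles of $n$. A region of mass $\varepsilon$ receives a center only when $n$ is about $1/\varepsilon$. Without a ridge, those centers cost a variance of about $1/(\varepsilon m)$. The proof shows that, for every admissible kernel, there is a region that the remaining centers cannot serve.

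For the Gaussian kernel the loss is larger, and it occurs at every smoothness.

*Theorem 4:* Let $d\ge2$ and let $m$ be sufficiently large. There is a $\rho\in\mathcal M$ such that with probability at least $3/4$,

$$\inf_{\delta>0}\ \min_{1\le n\le m}\operatorname{err}(f_{\mathbf z,n,\delta})\ge c\,m^{-2r/(4r+d)}(\log m)^{-4r}.\tag{5}$$

Thus the exponent in Theorem 2(d) is exact. For instance, when $d=4$ and $r=1$, the usual inverse multiquadric ($\beta=1/2$) attains the minimax exponent $1/3$, while the Gaussian attains only $1/4$. Both kernels are analytic, and both are recommended in [14].

Theorem 4 rests on a property of the space $V_{n,\delta}$ itself, which also limits the penalized estimator.

*Theorem 5:* Let $d\ge2$, let $n$ be sufficiently large, and put $b_n=n^{-2r/(2r+d)}(\log n)^{-4r}$.

(a) There is a $\rho\in\mathcal M$ such that with probability at least $3/4$,
$$\inf_{\delta>0}\ \inf_{u\in V_{n,\delta}}\|u-f_\rho\|_\rho^2\ge c\,b_n .$$
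Conversely, for $\delta=n^{2/(2r+d)}$ and every $\rho\in\mathcal M$, the inner infimum has expectation at most $Cn^{-2r/(2r+d)}$.

(b) Let $m\ge n$, and let $\hat f$ solve (1) for the Gaussian kernel, with $\delta>0$ and $\lambda\ge0$ chosen from the sample by any rule. Then $\sup_{\rho\in\mathcal M}E\operatorname{err}(\hat f)\ge c\,b_n$.

By (b), Gaussian Nyström regularization with a prescribed $n$ needs $n\ge cm/(\log m)^{4r+2d}$ to reach the rate (3) on all of $\mathcal M$. In the range of Theorem 2(a), the inverse multiquadric needs only $\lceil m^{d/(2r+d)}\rceil$ centers and no ridge.

Finally, Theorems 3 and 4 are false on an interval.

*Proposition 1:* Let $d=1$ and $s=\lceil m^{1/(2r+1)}\rceil$. Let $n$ be the first index at which $x_1,\dots,x_n$ contain $s$ distinct values, and let $n=m$ if there is none. If $\delta$ is small enough in terms of $s,r,c_0,M$, then $\sup_{\rho\in\mathcal M}E\operatorname{err}(f_{\mathbf z,n,\delta})\le Cm^{-2r/(2r+1)}$.

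## IV. Related Work and Discussion

Nyström regularization was analyzed for fixed designs by Bach [2], and for random designs by Rudi, Camoriano, and Rosasco [18] and by Kriukova, Pereverzyev, and Tkachenko [13]. These works give numbers of centers that suffice for a given kernel, in terms of its degrees of freedom and source conditions. The view of $n$ as a regularization parameter is developed in [18]. Yang, Pilanci, and Wainwright [23] give an example in which uniform subsampling fails, and leverage score sampling [1] is designed to repair such failures. Our lower bounds differ in that they range over all admissible kernels or all Gaussian widths, and match the upper bounds in the exponent.

Gaussian regularized least squares with all $m$ centers attains (3) up to logarithms, without a density assumption [10]. The losses in Theorems 4 and 5 are therefore caused by subsampling and by removing the ridge. Karvonen and Oates [12] discuss other weaknesses of the Gaussian kernel, including its degeneracy on zero sets of polynomials.

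Several ingredients of the proofs are known. Theorem 1 combines the leave-one-out analysis of clipped least squares by Mourtada, Vaškevičius, and Zhivotovskiy [16], which builds on [8], with a telescoping argument from online regression [4]. The topological step in Theorem 3 is in the spirit of the Mairhuber–Curtis theorem [5], [15]. Proposition 1 uses the flat limit of [7].

The Gaussian lower bounds need two separate arguments. A short sum of narrow Gaussians cannot cover a large region, whatever its centers and coefficients. We prove this with the classical rank bound for Hankel matrices of exponential sums. A space of wide Gaussians cannot resolve many small clusters without becoming very large between them. This is a form of the Runge phenomenon, studied for Gaussian interpolation by Platte and Driscoll [17]. We need it for arbitrary centers and for most directions in the space, and obtain it from an exchange argument for Fekete points. That argument uses the convexity of the Harish-Chandra–Itzykson–Zuber integral [11], which Sra [19] used to prove majorization inequalities.

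The results have definite limits. The upper bounds hold in expectation, and their parameters depend on $r$. The hard distributions are finitely supported and vary with $m$ or $n$, so they say nothing against LSF for inputs with a density. The lower bounds concern uniformly drawn centers. They do not cover nonuniform or data-independent centers, or kernels of finite rank.

## V. Conclusion

For $d\ge2$ and arbitrary input distributions, the number of data-drawn centers can replace the ridge when $r<d/2$ and cannot when $r>d/2$. The kernel matters even in the first range: suitable inverse multiquadrics are minimax optimal, while the Gaussian is not. The logarithmic gaps at $r=d/2$ and in Theorems 4 and 5 remain open.

## Appendix A: Proof of the Upper Bounds

*Proof of Theorem 1:* Draw $m+1$ observations. Let $u$ be their least-squares fit in $V_n$, and let $\ell_j\in[0,1]$ be the diagonal entries of the corresponding projection matrix, so that $\sum_j\ell_j\le n$. Let $u_j$ be the fit that Algorithm 1 computes after observation $j$ is deleted, and put $c_j=|\pi_Mu_j(x_j)-y_j|\le2M$. With $\sigma_\rho^2=E(f_\rho(x)-y)^2$, for every $j$,

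$$Ec_j^2=E\operatorname{err}(f_{\mathbf z,n,K})+\sigma_\rho^2 .$$

If $j>n$, the deletion leaves the centers unchanged. The leave-one-out identity then gives $u(x_j)-y_j=(1-\ell_j)(u_j(x_j)-y_j)$, and so

$$c_j^2\le(1-\ell_j)^2c_j^2+2\ell_jc_j^2\le(u(x_j)-y_j)^2+8M^2\ell_j .$$

For $j\le n$ use $c_j^2\le4M^2$. Sum over $j$ and use the minimality of $u$. For every $w\in V_n$ that depends only on the inputs, this yields

$$E\operatorname{err}(f_{\mathbf z,n,K})\le\frac1{m+1}\sum_{j=1}^{m+1}E\big(w(x_j)-f_\rho(x_j)\big)^2+\frac{12M^2n}{m}.\tag{6}$$

Let $g_t$ be the $\mathcal H_K$-orthogonal projection of $g$ onto $V_t$, with $g_0=0$. It agrees with $g$ at $x_1,\dots,x_t$. Hence

$$e_t:=E\|g-g_t\|_\rho^2=E\langle g_{t+1}-g_t,K_{x_{t+1}}\rangle_K^2\le E\|g_{t+1}-g_t\|_K^2 .$$

The increments are orthogonal, so $\sum_{t=0}^ne_t\le\|g\|_K^2$. Choose $t\le n$ with $e_t\le\|g\|_K^2/n$. The expectation of $(g_t-g)^2(x_j)$ is $0$ for $j\le t$ and $e_t$ for $j>t$. Taking $w=g_t$ in (6) proves (2), and the same $g_t$ proves the last assertion. ∎

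*Proof of Theorem 2:* Extend $f=f_\rho$ to a function on $\mathbb R^d$ with support in a fixed ball and Hölder norm at most $C$. Write $f(x)=\int\hat f(\omega)e^{i\omega\cdot x}d\omega$. Fix a smooth even $\varphi$ with values in $[0,1]$, equal to $1$ near the origin and supported in the unit ball. For $0<h\le1$, define $g_h$ by $\hat g_h(\omega)=\varphi(h\omega)\hat f(\omega)$.

Then $g_h$ is the convolution of $f$ with a rescaled Schwartz function of integral one whose moments of positive order vanish. Taylor's formula gives $\|f-g_h\|_\infty+\|f-g_h\|_{L^2(\mathbb R^d)}\le Ch^r$. By Plancherel's theorem,

$$\int|\hat f|^2\le C,\qquad\int_{\|\omega\|\ge T}|\hat f|^2\le CT^{-2r}\quad(T\ge1).\tag{7}$$

If $K(x,x')=\int e^{i\omega\cdot(x-x')}S(\omega)d\omega$ with $S>0$ integrable, then $\|g\|_K^2\le\int|\hat g|^2/S$. In (a) and (d) take $h=\delta^{-1/2}$.

(a) Use the representation

$$(1+\delta\|x\|^2)^{-\beta}=\frac1{\Gamma(\beta)}\int_0^\infty t^{\beta-1}e^{-t}e^{-t\delta\|x\|^2}dt .$$

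For $\|\omega\|\le1/h$, put $a=h\max\{1,\|\omega\|\}$ and keep only $t\in[a^2,2a^2]$. This gives $S(\omega)\ge ch^da^{2\beta-d}$. Since $d-2\beta-2r>0$, (7) yields

$$\|g_h\|_K^2\le Ch^{-2\beta}\sum_{1\le2^j\le2/h}2^{j(d-2\beta-2r)}\le Ch^{2r-d}.$$

As $n=h^{-d}$, the right side of (2) is at most $C(n^{-2r/d}+n/m)$.

(b) By (7), $\|f\|_K^2\le C$. Take $g=f$ in (2).

(c) Here $S(\omega)\ge c(\log m)^{-1}(1+\|\omega\|^2)^{-\tau}$. With $h=1/m$, (7) gives

$$\|g_h\|_K^2\le C\log m\sum_{1\le2^j\le2m}2^{2j/\log m}\le C\log^2m .$$

Now apply (2).

(d) Here $S(\omega)\ge ch^d$ for $\|\omega\|\le1/h$, so $\|g_h\|_K^2\le Ch^{-d}$. The right side of (2) is at most

$$C\big(h^{2r}+h^{-d}/n\big)+12M^2n/m.\tag{8}$$

The stated parameters give the result. ∎

*Proof of Proposition 1:* Among $m+1$ observations, at most $s$ are first occurrences of a center. Deleting any other observation leaves the set of centers unchanged. The proof of (6) therefore applies with $s$ in place of $n$. If there are fewer than $s$ centers, then every input is a center, and we let $w$ interpolate $f_\rho$.

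Otherwise, for $k<s$, take a $k$th divided difference of $\theta\mapsto e^{2\delta\theta x}$ over the centers. It shows that the space contains a function $x^ke^{-\delta x^2+2\delta x\theta_k(x)}$ with $|\theta_k(x)|\le1$. This is within $e^{3\delta}-1$ of $x^k$ on $[-1,1]$. By Jackson's theorem, some polynomial of degree less than $s$ is within $Cs^{-r}$ of $f_\rho$, and its coefficients are bounded in terms of $s,r,c_0,M$. For small $\delta$ we obtain $w$ with $\|w-f_\rho\|_\infty\le Cs^{-r}$. Then (6) gives the bound $C(s^{-2r}+s/m)$. ∎

## Appendix B: Proof of Theorem 3

We use two lemmas, which are needed again in Appendix D.

*Lemma 1:* Let $\xi\in\mathbb R^m$ have independent coordinates uniform on $[-M/2,M/2]$, let $f\in[-M/2,M/2]^m$, and let $P$ be an orthogonal projection.

(i) If $\operatorname{rank}P=k\ge400$, then $\|\pi_M(P(f+\xi))-f\|\ge M\sqrt k/60$ with probability at least $1-e^{-k/1800}$.

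(ii) If $\operatorname{rank}P\le k$, then $\|P\xi\|\le M\sqrt k$ with probability at least $1-e^{-k/2}$.

*Proof:* The variable $Z_i=(P\xi)_i$ is symmetric, has variance $M^2P_{ii}/12$, and satisfies $EZ_i^4\le3(EZ_i^2)^2$. By the Paley–Zygmund inequality, with probability at least $1/24$ we have both $Z_i^2\ge M^2P_{ii}/24$ and $Z_i\,(Pf-f)_i\ge0$. Also $|\pi_Mt-f_i|\ge\min\{|t-f_i|,M/2\}$ for every real $t$. Thus $F=\|\pi_M(P(f+\xi))-f\|$ satisfies $EF^2\ge M^2k/576$.

Write $\xi_i=M(\Phi(G_i)-1/2)$, where the $G_i$ are standard normal and $\Phi$ is their distribution function. Then $F$ and $\|P\xi\|$ are $(M/2)$-Lipschitz functions of $G$. The Gaussian Poincaré inequality gives $\operatorname{Var}F\le M^2/4$, so $EF\ge M\sqrt k/30$. Moreover $E\|P\xi\|\le M\sqrt k/2$. Both claims follow from Gaussian concentration [3, Th. 5.6], which bounds each one-sided deviation of size $t$ by $e^{-2t^2/M^2}$. ∎

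*Lemma 2:* Suppose that $\rho_X$ has $n$ atoms of equal mass and total mass at least $1/4$. With probability $1-o(1)$ as $n\to\infty$, the inputs $x_1,\dots,x_n$ contain at least $n/16$ distinct points.

*Proof:* Until $n/2$ of these atoms have appeared, each draw is a new one with conditional probability at least $1/8$. Apply Chernoff's bound. ∎

*Proof of Theorem 3:* Let $a=e_d$ and $b=-e_d$, where $e_1,\dots,e_d$ is the standard basis. By admissibility, there are $\alpha_1,\alpha_2$ such that

$$\psi(\theta):=\alpha_1K(\theta,a)+\alpha_2K(\theta,b)$$

satisfies $\psi(a)=1$ and $\psi(b)=-1$. For $|t|<1$, consider the broken line from $a$ through $te_1$ to $b$. These paths meet only at their endpoints, and $\psi$ vanishes somewhere on each. So $\psi$ has infinitely many zeros.

Put $n_0=\lceil\sqrt m\rceil$ and let $\mathcal S$ be a set of $n_0$ zeros. Every $u\in\operatorname{span}\{K_\theta:\theta\in\mathcal S\}$ satisfies $\alpha_1u(a)+\alpha_2u(b)=0$. Let $\gamma=\min\{M,c_0\}/2$.

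- If $\alpha_1\alpha_2<0$, then $u(a)u(b)\ge0$ for all such $u$. Take $f(x)=\gamma\langle x,e_d\rangle$.
- If $\alpha_1\alpha_2\ge0$, then $u(a)u(b)\le0$ for all such $u$. Take $f\equiv\gamma$.

In both cases $f\in\mathcal F$, and $|\pi_Mu-f|\ge\gamma$ at $a$ or at $b$. For radial kernels we may instead take $\mathcal S$ on the $e_1$-axis, where $K(\theta,a)=K(\theta,b)$. The first case then applies to all radial kernels at once.

Give each of $a,b$ mass $1/(20n_0)$, and spread the remaining mass uniformly on $\mathcal S$. Let $y=f(x)+\xi$, with independent noise uniform on $[-M/2,M/2]$.

With probability at least $9/10$, the first $n_0$ inputs lie in $\mathcal S$. Then $\operatorname{err}(f_{\mathbf z,n,K})\ge\gamma^2/(20n_0)$ for all $n\le n_0$.

Every atom has expected count at least $c\sqrt m$. With probability $1-o(1)$, the empirical measure is therefore at most $2\rho_X$, and by Lemma 2, $\dim V_n\ge n_0/16$ for all $n>n_0$. Condition on such inputs. Lemma 1(i) gives $\operatorname{err}(f_{\mathbf z,n,K})\ge cn_0/m$ for each $n>n_0$, except with probability $e^{-n_0/28800}$. A union bound over $n$, and over the list of kernels if there is one, completes the proof. ∎

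## Appendix C: Three Properties of Gaussian Sums

The first lemma concerns narrow Gaussians. Put $C_d=\sum_{l\in\mathbb Z^d}e^{-2\|l\|^2}$.

*Lemma 3:* Let $w$ be a linear combination of at most $k$ functions $e^{-\delta\|\cdot-\theta\|^2}$, $\theta\in\mathbb R^d$. Let $p>0$ satisfy $\delta p^2\ge1$. Let $z_0\in\mathbb R^d$, $I=\{1,\dots,R\}^d$, and $D=\{z_0+p(i+j):i,j\in I\}$. Then

$$\Big(\sum_{i\in I}|w(z_0+2pi)|\Big)^2\le C_d\,k\sum_{z\in D}w(z)^2 .$$

*Proof:* Put $a_i=z_0/2+pi$ and $H_{ij}=e^{-\delta p^2\|i-j\|^2}w(a_i+a_j)$. Since

$$\|a_i+a_j\|^2+p^2\|i-j\|^2=2\|a_i\|^2+2\|a_j\|^2,$$

each Gaussian in $w$ contributes a matrix of rank one to $H$. Thus $\sum_i|H_{ii}|\le\|H\|_*\le\sqrt k\,\|H\|_F$, where $\|\cdot\|_*$ is the nuclear norm. The pair $(i+j,i-j)$ determines $(i,j)$, so $\|H\|_F^2\le C_d\sum_{z\in D}w(z)^2$. ∎

The second lemma concerns wide Gaussians on a line. Fix $\eta=2^{-16}$. Fix also a multiple $A_0$ of $8$ so large that

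$$\frac\eta8\log\frac{A_0}4>\frac{3864}\eta+9.\tag{9}$$

For integers $J\ge4/\eta$ and $L\ge1$, put $Q=A_0J^2$ and $G=\{1,\dots,LQ\}$. Split $G$ into $L$ consecutive cells of $Q$ points. Cell $b$, for $0\le b<L$, has midpoint $c_b=bQ+Q/2$ and contains the *cluster* $\{c_b+1,\dots,c_b+J\}$. Let $\mathcal C$ be the union of the clusters.

*Lemma 4:* Let $U$ be spanned by $N\le2JL$ functions $e^{-\delta(t-\theta_j)^2}$, with distinct real $\theta_j$ and $0<\delta\le Q^{-2}$. Then $U$ has a subspace $U'$ of codimension at most $\eta JL$ such that

$$\max_{\mathcal C}|u|\le Ne^{-4J}\max_{G\setminus\mathcal C}|u|\qquad(u\in U').\tag{10}$$

*Proof:* For a set $S=\{t_1,\dots,t_N\}\subset G$, define

$$D(S)=\big|\det\big(e^{-\delta(t_i-\theta_j)^2}\big)\big|,\qquad W(S)=D(S)\,e^{4J|S\cap\mathcal C|}.$$

Let $\Delta$ be the Vandermonde determinant. The Harish-Chandra–Itzykson–Zuber formula [11] states that $\det(e^{2\delta t_i\theta_j})$ equals a positive constant, depending only on $N$ and $\delta$, times $\Delta(t)\Delta(\theta)\mathcal I(t)$. Here

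$$\mathcal I(t)=\int\exp\Big(2\delta\sum_it_i\,\big(O\operatorname{diag}(\theta)O^*\big)_{ii}\Big)\,dO,$$

and $dO$ is Haar measure on the unitary group. Hence, up to a positive factor independent of $S$,

$$D(S)=e^{-\delta\sum_it_i^2}\,|\Delta(t)|\,\mathcal I(t).\tag{11}$$

The function $\mathcal I$ is positive, symmetric, and convex. If $a<b$ and $s>0$, then $(a,b)$ is a convex combination of $(a-s,b+s)$ and $(b+s,a-s)$. So moving two coordinates apart by equal amounts does not decrease $\mathcal I$.

Let $S$ maximize $W$, and let $U'$ consist of the elements of $U$ that vanish on $S\cap\mathcal C$. By Cramer's rule and maximality, the Lagrange function of a node in $S\setminus\mathcal C$ has modulus at most $e^{-4J}$ on $\mathcal C$. This proves (10). It remains to show that $|S\cap\mathcal C|\le\eta JL$. We assume the contrary and construct a set with larger $W$.

*Step 1: Choice of a cell.* More than $\eta L/2$ clusters contain more than $\eta J/2$ points of $S$ each. Put

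$$q_b=\sum_{z\in S}\min\{1,Q^2/(z-c_b)^2\}.$$

Each $z$ contributes at most $6$ to $\sum_bq_b$, so this sum is at most $12JL$. One of those clusters therefore has $q_b\le T:=24J/\eta$. Measure positions from its midpoint $c_b$.

Let $k=\lfloor\eta J/4\rfloor\ge\eta J/8$. Choose points $a_1<\dots<a_k<b_1<\dots<b_k$ of $S$ in this cluster. Call any other $z\in S$ *near* if $|z|\le Q$, and *far* otherwise. There are at most $T$ near points.

*Step 2: Choice of a displacement.* Consider the integers $s\in[Q/8,Q/4]$ with $\big||z|-s\big|\ge2J$ for every near $z$. At most $4JT\le Q/16$ integers are excluded, so at least $Q/16$ remain. Since $2\sum_{l=1}^Q\log(4Q/l)\le5Q$, averaging gives one such $s$ with

$$\sum_{z\text{ near}}\log\frac{4Q}{\big||z|-s\big|}\le80T.\tag{12}$$

Replace each $a_l$ by $a_l-s$ and each $b_l$ by $b_l+s$. The new points stay in the cell, leave the cluster, and avoid the other points of $S$. Call the new set $S'$.

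*Step 3: Comparison.* The factor $\mathcal I$ in (11) does not decrease. The sum $\sum_it_i^2$ increases by $\sum_l(2s(b_l-a_l)+2s^2)\le kQ^2$, which costs a factor of at most $e^{k}$. Distances among the $a_l$, and among the $b_l$, do not change. The remaining Vandermonde factors change as follows.

- Each of the $k^2$ distances $b_l-a_{l'}$ is multiplied by at least $Q/(4J)$.
- The distance from a moved point to a near $z$ was at most $2Q$, and is now at least $\big||z|-s\big|/2$. By (12), the product of all these ratios is at least $e^{-160kT}$.
- Let $z$ be far, and put $\mu=(a_l+b_l)/2$ and $\tau=(b_l-a_l)/2$. The product of the distances from $z$ to the $l$th pair is multiplied by
$$\frac{(z-\mu)^2-(\tau+s)^2}{(z-\mu)^2-\tau^2}\ge1-\frac{Q^2}{4z^2}\ge e^{-Q^2/z^2}.$$
The product over all far points and all pairs is at least $e^{-kT}$.

The weight in $W$ decreases by the factor $e^{8Jk}$. Altogether,

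$$\log\frac{W(S')}{W(S)}\ge k\Big(k\log\frac Q{4J}-161T-1-8J\Big)>0$$

by (9). This contradicts maximality. ∎

The third lemma lets us treat all widths at once.

*Lemma 5:* Let $A(q)$ be an $N\times k$ matrix with entries $a_{ij}q^{e_{ij}}$, where the $e_{ij}$ are integers in $[0,E]$ and $E\ge1$. Suppose that $A(q)$ has rank $k$ for $0<q<1$, and let $P(q)$ be the orthogonal projection onto its range. On any subinterval of $(0,1)$, the family $P(q)$ has an $\epsilon$-net in operator norm consisting of at most $1+10N^2kE/\epsilon$ of its members.

*Proof:* Each entry of $P=A(A^TA)^{-1}A^T$ is bounded by $1$ and is a ratio of polynomials of degree at most $2kE$. It has at most $4kE+1$ intervals of monotonicity, so its total variation is at most $10kE$. The curve $P(q)$ thus has length at most $10N^2kE$. ∎

## Appendix D: Proof of Theorems 4 and 5

### A. Construction

Let $n$ be sufficiently large, and put $A_1=2^{21+d}C_d$. Define

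$$J=\lceil\log n\rceil,\qquad Q=A_0J^2,\qquad R=\lceil n^{1/(2r+d)}\rceil,\qquad L=\Big\lfloor\frac R{A_1J}\Big\rfloor,$$

$$p=\frac1{8dR},\qquad h=\frac pQ,\qquad\varepsilon=2^{-10}h^{2r}.$$

Then $h^{2r}\asymp b_n$. Let $G$ and $\mathcal C$ be as in Lemma 4, and let $\Lambda=p\{1,\dots,R\}^{d-1}$. Let $D$ be as in Lemma 3 with $z_0=2Rp\,e_d$. Write $\bar z$ for the reflection of $z$ in the hyperplane $e_d^\perp$.

The marginal $\rho_X$ is uniform on each of four disjoint subsets of $\mathcal X$, with the following total masses.

| Set | Definition | Mass |
|---|---|---|
| $\mathcal A$ | $\Lambda\times h\mathcal C$ | $1/2$ |
| $\mathcal G$ | $\Lambda\times h(G\setminus\mathcal C)$ | $\varepsilon$ |
| $\mathcal D$ | $D\cup\bar D$ | $\varepsilon$ |
| $\mathcal S$ | $\{(jh/n)e_1:1\le j\le n\}$ | $1/2-2\varepsilon$ |

Call the atoms in $\mathcal G\cup\mathcal D$ *rare*. The number $N_1=|\mathcal A|=R^{d-1}JL$ satisfies

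$$R^d/(2A_1)\le N_1\le R^d/A_1 .$$

There are at most $2n$ atoms in all, and each has mass at least $c\,n^{-1}(\log n)^{-4r-2}$. They lie in $(h/n)\mathbb Z^d$, and $h\ge1/n$. Lemma 5 therefore applies to Gaussian kernel matrices on these atoms, with $q=e^{-\delta h^2/n^2}$ and $E=4n^4$, whenever the centers are distinct and occur among the rows.

Let $\psi$ be a smooth function supported in $\{\|x\|<1/2\}$ with $\psi(0)=1$. Let $\chi$ be a fixed smooth function of the last coordinate, equal to $0$ up to $1/(8d)$ and to $1$ from $1/(4d)$ on. For $\zeta\in\{\pm1\}^{\mathcal A}$, set

$$f=f_1+f_2,\qquad f_1(x)=\gamma h^r\sum_{a\in\mathcal A}\zeta_a\psi\Big(\frac{x-a}h\Big),\qquad f_2=\gamma\chi .$$

The bumps have disjoint supports. For a small constant $\gamma>0$, we thus have $f\in\mathcal F$ and $|f|\le M/2$ for every $\zeta$. The value of $f$ is $\gamma h^r\zeta_a$ at $a\in\mathcal A$, is $\gamma$ on $D$, and is $0$ at all other atoms.

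### B. An Obstruction at Every Width

*Lemma 6:* Let $\nu$ be a probability measure with $\rho_X/2\le\nu\le2\rho_X$. Let $\Theta$ be a set of at most $n$ atoms, at most $\eta N_1$ of them rare. Let $V_\delta$ be the span of the Gaussians centered in $\Theta$, and $P_\delta$ the orthogonal projection onto it in $L^2(\nu)$.

For uniformly random $\zeta$, the following holds with probability $1-o(1)$, uniformly in $\nu$ and $\Theta$. For every $\delta>0$ and every $u\in V_\delta$ with

$$\|u\|_\nu\le\|P_\delta f\|_\nu+\gamma h^r/16,\tag{13}$$

we have $\|\pi_Mu-f\|_\rho^2\ge ch^{2r}$.

*Proof:* Note first that $\|f_1\|_\nu\le\gamma h^r$ and $\|f_2\|_\nu\le\gamma\sqrt\varepsilon=\gamma h^r/32$.

*Narrow case: $\delta\ge p^{-2}$.* By (13), $\|u\|_\nu\le2\gamma h^r$. Each point of $\mathcal D$ has $\nu$-mass at least $\varepsilon/(2|\mathcal D|)$, so $\sum_{\mathcal D}u^2\le2^{13}\gamma^2|\mathcal D|$.

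Put $w(z)=u(z)-u(\bar z)$. The Gaussians centered in $\mathcal S$ cancel in $w$. At most $2N_1$ centers remain, so $w$ is a combination of at most $4N_1$ Gaussians. Since $|\mathcal D|\le2(2R)^d$, Lemma 3 gives

$$\Big(\sum_{i\in I}|w(z_0+2pi)|\Big)^2\le C_d\cdot4N_1\cdot2^{14}\gamma^2|\mathcal D|\le\frac{\gamma^2R^{2d}}{16}.$$

Hence $|w(z)|\le\gamma/2$ at $R^d/2$ or more points $z\in D$. At each of them, $|\pi_Mu(z)-\pi_Mu(\bar z)|\le\gamma/2$, whereas $f(z)-f(\bar z)=\gamma$. The error at $z$ or at $\bar z$ is then at least $\gamma/4$. This gives $\|\pi_Mu-f\|_\rho^2\ge c\varepsilon$ for every $\zeta$.

*Wide case: $\delta\le p^{-2}$.* Let $V^0\subset V_\delta$ be spanned by the Gaussians centered in $\Theta\cap(\mathcal A\cup\mathcal S)$. Its codimension is at most $\eta N_1$. For $u\in V^0$ and $x'\in\Lambda$, the function $t\mapsto u(x',ht)$ belongs to

$$U=\operatorname{span}\{e^{-\delta h^2(t-\theta)^2}:\theta\in\mathcal C\cup\{0\}\}.$$

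Since $\delta h^2\le Q^{-2}$, Lemma 4 provides a subspace $U'$. Let $V'$ consist of the $u\in V^0$ whose restrictions to all $R^{d-1}$ lines lie in $U'$. Its codimension in $V_\delta$ is at most $2\eta N_1$.

Every atom has $\nu$-mass at least $n^{-2}$. If $u\in V'$ and $\|u\|_\nu=1$, then $\max_{\mathcal G}|u|\le n$, and (10) gives $\max_{\mathcal A}|u|\le n^{-2}$. Let $\Pi$ be multiplication by the indicator of $\mathcal A$. Extending an orthonormal basis of $V'$ to one of $V_\delta$, we obtain

$$\operatorname{tr}(\Pi P_\delta)\le2\eta N_1+1\le2^{-14}N_1 .$$

As $\nu(\{a\})\le1/N_1$ on $\mathcal A$, it follows that $E_\zeta\|P_\delta f_1\|_\nu^2\le2^{-14}\gamma^2h^{2r}$.

The map $\zeta\mapsto\|P_\delta f_1\|_\nu$ is convex, with Lipschitz constant $\kappa=\gamma h^r/\sqrt{N_1}$. A convex $\kappa$-Lipschitz function of independent signs exceeds its mean by $t$ with probability at most $e^{-t^2/(8\kappa^2)}$ [3, Th. 6.10]. So $\|P_\delta f_1\|_\nu\le\gamma h^r/64$, except with probability $\exp(-2^{-17}N_1)$.

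Apply this on a $1/64$-net of the projections with $\delta\le p^{-2}$. By Lemma 5 the net has size polynomial in $n$, while $N_1\ge cn^{d/(2r+d)}$. With probability $1-o(1)$, we therefore have $\|P_\delta f_1\|_\nu\le\gamma h^r/32$ for all these $\delta$.

Now (13) gives $\|u\|_\nu\le\gamma h^r/8$. Each atom of $\mathcal A$ has $\nu$-mass at least $1/(4N_1)$, so $|u|>\gamma h^r/2$ at no more than $N_1/4$ of them. At the others, $|\pi_Mu-f|\ge\gamma h^r/2$. ∎

### C. Completion of the Proofs

Take $\Theta=\{x_1,\dots,x_n\}$. The expected number of rare points among these inputs is

$$2\varepsilon n\le2Q^{-2r}R^d=o(N_1).$$

By Markov's inequality, $\Theta$ meets the condition of Lemma 6 with probability $1-o(1)$.

Let $\nu_m$ be the empirical measure of all $m$ inputs. If $m\ge n(\log n)^{4r+4}$, every atom has expected count at least $c\log^2n$. Chernoff's bound then gives

$$\rho_X/2\le\nu_m\le2\rho_X\tag{14}$$

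with probability $1-o(1)$.

The law of the inputs does not depend on $\zeta$. Below we take $\zeta$ random and independent of the inputs and the noise. By Fubini's theorem, a conclusion with joint probability $1-o(1)$ holds with at least that probability for some fixed $\zeta$.

*Proof of Theorem 5:* Let $y=f(x)$.

For (a), apply Lemma 6 with $\nu=\rho_X$ to the best approximation $u=P_\delta f$. Clipping cannot increase its error, so the lower bound follows. The converse follows from the last assertion of Theorem 1 and the first term of (8), with $h$ there equal to $n^{-1/(2r+d)}$.

For (b), suppose first that $m\ge n(\log n)^{4r+4}$, and take $\nu=\nu_m$. The first-order condition for (1) gives

$$\|\hat f\|_\nu^2\le\langle\hat f,f\rangle_\nu=\langle\hat f,P_\delta f\rangle_\nu .$$

So (13) holds for every $\delta$ and $\lambda$, and Lemma 6 applies. If $m<n(\log n)^{4r+4}$, use (3) instead. Its right side is at least $cb_n$, because $(4r+4)\cdot2r/(2r+d)\le4r$ when $d\ge2$. ∎

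*Proof of Theorem 4:* Use the construction with $n$ replaced by

$$n_0=\Big\lfloor c_1\big(m/(\log m)^{4r}\big)^{(2r+d)/(4r+d)}\Big\rfloor .$$

Since $h^{2r}\asymp b_{n_0}$, we can choose the constant $c_1>0$ so small that

$$2M\sqrt{n_0/m}\le\gamma h^r/16.\tag{15}$$

Let $y=f(x)+\xi$, with independent noise uniform on $[-M/2,M/2]$. With probability $1-o(1)$, (14) holds, $\Theta$ meets the condition of Lemma 6, and $|\Theta|\ge n_0/16$ by Lemma 2. Condition on such inputs.

Let $P_{n,\delta}$ be the orthogonal projection in $\mathbb R^m$ onto the vectors of sample values of $V_{n,\delta}$. For each $n$, Lemma 5 gives a $1/m$-net of these projections, of size polynomial in $m$. The vectors $y$ and $\xi$ have norm at most $M\sqrt m$. Passing to the net therefore changes $P_{n,\delta}y$ and $P_{n,\delta}\xi$ by at most $M/\sqrt m$.

Apply Lemma 1 on these nets. As $n_0$ exceeds a fixed positive power of $m$, a union bound shows that, with probability $1-o(1)$, for every $\delta>0$,

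$$\|P_{n_0,\delta}\,\xi\|\le2M\sqrt{n_0},\tag{16}$$

$$\|\pi_M(P_{n,\delta}y)-f\|\ge cM\sqrt{n_0}\qquad(n_0<n\le m).\tag{17}$$

If $n>n_0$, then (14) and (17) give $\operatorname{err}(f_{\mathbf z,n,\delta})\ge cn_0/m$.

If $n\le n_0$, then $u=f_{\mathbf z,n,\delta}$ belongs to $V_{n_0,\delta}$, and

$$\|P_{n,\delta}y\|\le\|P_{n_0,\delta}y\|\le\|P_{n_0,\delta}f\|+\|P_{n_0,\delta}\,\xi\| .$$

After division by $\sqrt m$, (15) and (16) show that $u$ satisfies (13) with $\nu=\nu_m$. Lemma 6 and (15) then give $\operatorname{err}(u)\ge ch^{2r}\ge c'n_0/m$.

Finally, $n_0/m\ge cm^{-2r/(4r+d)}(\log m)^{-4r}$. This proves (5). ∎

## References

[1] A. El Alaoui and M. W. Mahoney, "Fast randomized kernel ridge regression with statistical guarantees," in *Proc. Adv. Neural Inf. Process. Syst.*, 2015.

[2] F. Bach, "Sharp analysis of low-rank kernel matrix approximations," in *Proc. Conf. Learn. Theory*, 2013.

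[3] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford Univ. Press, 2013.

[4] N. Cesa-Bianchi, P. M. Long, and M. K. Warmuth, "Worst-case quadratic loss bounds for prediction using linear functions and gradient descent," *IEEE Trans. Neural Netw.*, vol. 7, 1996.

[5] P. C. Curtis, "n-parameter families and best approximation," *Pacific J. Math.*, vol. 9, 1959.

[6] R. DeVore, G. Kerkyacharian, D. Picard, and V. Temlyakov, "Approximation methods for supervised learning," *Found. Comput. Math.*, vol. 6, 2006.

[7] T. A. Driscoll and B. Fornberg, "Interpolation in the limit of increasingly flat radial basis functions," *Comput. Math. Appl.*, vol. 43, 2002.

[8] J. Forster and M. K. Warmuth, "Relative expected instantaneous loss bounds," *J. Comput. Syst. Sci.*, vol. 64, 2002.

[9] L. Györfi, M. Kohler, A. Krzyżak, and H. Walk, *A Distribution-Free Theory of Nonparametric Regression*. Springer, 2002.

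[10] T. Hamm and I. Steinwart, "Adaptive learning rates for support vector machines working on data with low intrinsic dimension," *Ann. Stat.*, vol. 49, 2021.

[11] C. Itzykson and J.-B. Zuber, "The planar approximation. II," *J. Math. Phys.*, vol. 21, 1980.

[12] T. Karvonen and C. J. Oates, "Why not to use the Gaussian kernel," arXiv:2608.26974, 2026.

[13] G. Kriukova, S. Pereverzyev, Jr., and P. Tkachenko, "Nyström type subsampling analyzed as a regularized projection," *Inverse Probl.*, vol. 33, 2017.

[14] S.-B. Lin, J. Fang, and X. Chang, "Learning with selected features," *IEEE Trans. Cybern.*, doi: 10.1109/TCYB.2020.2987810.

[15] J. C. Mairhuber, "On Haar's theorem concerning Chebychev approximation problems having unique solutions," *Proc. Amer. Math. Soc.*, vol. 7, 1956.

[16] J. Mourtada, T. Vaškevičius, and N. Zhivotovskiy, "Distribution-free robust linear regression," arXiv:2102.12919, 2021.

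[17] R. B. Platte and T. A. Driscoll, "Polynomials and potential theory for Gaussian radial basis function interpolation," *SIAM J. Numer. Anal.*, vol. 43, 2005.

[18] A. Rudi, R. Camoriano, and L. Rosasco, "Less is more: Nyström computational regularization," in *Proc. Adv. Neural Inf. Process. Syst.*, 2015.

[19] S. Sra, "On inequalities for normalized Schur functions," *Eur. J. Combin.*, vol. 51, 2016.

[20] C. J. Stone, "Optimal global rates of convergence for nonparametric regression," *Ann. Stat.*, vol. 10, 1982.

[21] H. Wendland, *Scattered Data Approximation*. Cambridge Univ. Press, 2004.

[22] C. K. I. Williams and M. Seeger, "Using the Nyström method to speed up kernel machines," in *Proc. Adv. Neural Inf. Process. Syst.*, 2001.

[23] Y. Yang, M. Pilanci, and M. J. Wainwright, "Randomized sketches for kernels: Fast and optimal nonparametric regression," *Ann. Stat.*, vol. 45, 2017.
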